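# A Short Proof of the Optimality and Duality Theorems for Extremal Problems on Nonnegative Definite Matrices

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A differentiable convex function of some elements of a symmetric matrix is to be minimized while the matrix stays nonnegative definite. A short proof is given of Shapiro's (1985) optimality conditions and duality theorem for this problem, which hold at a solution under the Slater condition. The Lagrange multiplier is obtained as a minimizer of one explicit quadratic function, with no separation theorem, theorem of the alternative, or sequence of penalized problems. An approximation argument then extends the duality, still under the Slater condition, to all real-valued convex objectives with finite optimal value.

## 1. INTRODUCTION

Fix a symmetric set $\tau$ of positions in an $n\times n$ matrix, and let $\Omega(\tau)$ consist of the real symmetric matrices that vanish outside $\tau$. Given a symmetric matrix $S$ and a function $f:\Omega(\tau)\to\mathbb R$, we consider the problem

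$$\text{(P)}\qquad \underset{X\in\Omega(\tau)}{\text{minimize}}\ f(X)\qquad\text{subject to}\quad S+X\geqslant 0,$$

where the inequality means that $S+X$ is nonnegative definite. The *Slater condition* requires that $S+X_0$ be positive definite for some $X_0\in\Omega(\tau)$, that is,

$$S+X_0\geqslant\varepsilon I\quad\text{for some }\varepsilon>0. \tag{1.1}$$

Under this condition, and for continuously differentiable convex $f$, Shapiro [12, Theorem 2.2] characterized the solutions of (P) by the existence of a matrix Lagrange multiplier. From this he derived duality theorems [12, Theorems 3.1 and 3.2] that generalize a result of Olkin and Pukelsheim [9].

The difficulty lies in producing the multiplier. In [12] it is taken from the multiplier rule for semiinfinite programs [10]. The usual proof today separates two convex sets that may touch, determines the signs of the separating functional, excludes a vertical hyperplane, and normalizes (see [2, Sections 5.3.2 and 5.9], and [1, Theorem 8.14] for a recent account of the method). Another route passes through a conic Farkas lemma, and has to deal with the closure of a linear image of the cone [4, Chapter 4].

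There are also proofs that avoid separation. The penalty method, familiar from McShane [6], is carried out for nonlinear conic constraints by Haeser and Santos [5]. It needs the convergence of a sequence of penalized minimizers, the derivative of the squared distance to the cone, and a bound on the approximate multipliers. Tan [13] analyzes the augmented Lagrangian iteration instead. Nesterov [8] obtains a conic theorem of the alternative by minimizing a self-concordant barrier.

The proof below minimizes a quadratic function once and differentiates it once. These are the two steps of the nearest-point lemma, which is only the starting point of the usual proofs of the separation theorem and of the distance formula in [5]. Here they give the whole theorem, because *the residual of the multiplier equation at the minimizer is itself a feasible displacement for* (P).

The quadratic function is not new. Up to sign, it is the dual objective of the direction-finding problem in Pshenichnyi's linearization method [11] (see also [7, Lemma 5]), written for a matrix constraint. That direction-finding problem is also the surrogate model of [13]. The idea of reading a certificate from a least-squares residual is known from proofs of the polyhedral Farkas lemma, such as that of Dax [3]. Our contribution is the direct argument that combines these ideas, which we have not found in the literature.

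Section 2 proves the optimality conditions, and Section 3 deduces the two duality theorems. Section 4 goes beyond the statements of [12]: it removes the assumptions that $f$ is differentiable and that a solution exists, which the separation proof also does without.

We write $\langle A,B\rangle=\operatorname{tr}A^TB$ and $\|A\|=\langle A,A\rangle^{1/2}$. The orthogonal projection $\mathscr P_\tau$ of the symmetric matrices onto $\Omega(\tau)$ replaces the elements outside $\tau$ by zeros. Thus $\langle X,B\rangle=\langle X,\mathscr P_\tau(B)\rangle$ for $X\in\Omega(\tau)$. The gradient $\nabla f(X)$ is an element of $\Omega(\tau)$. For $Z\geqslant0$ and $B\geqslant0$, the identity $\langle Z,B\rangle=\|Z^{1/2}B^{1/2}\|^2$ shows that

$$\langle Z,B\rangle\geqslant0,\quad\text{with equality iff } ZB=0. \tag{1.2}$$

## 2. OPTIMALITY CONDITIONS

The following is Theorem 2.2 of [12], with differentiability required at one point only.

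THEOREM 2.1. *Assume the Slater condition, and let $f$ be a convex function that is differentiable at a feasible point $X^*$. Then $X^*$ solves Problem* (P) *iff some symmetric $B\geqslant0$ satisfies*

$$(S+X^*)B=0\qquad\text{and}\qquad\mathscr P_\tau(B)=\nabla f(X^*). \tag{2.1}$$

*Proof.* Suppose that $X^*$ is a solution. Replacing $S$ by $S+X^*$ and $f$ by $f(X^*+\cdot)$, we may take $X^*=0$, so that $S\geqslant0$. Put $A=\nabla f(0)$. The segment from $0$ to any feasible point is feasible, and so

$$\langle A,X\rangle\geqslant0\quad\text{for every feasible }X. \tag{2.2}$$

Consider the function

$$\varphi(\Lambda)=\tfrac12\|\mathscr P_\tau(\Lambda)-A\|^2+\langle S,\Lambda\rangle,\qquad\Lambda\geqslant0. \tag{2.3}$$

The inequality $\frac12\|U\|^2\geqslant\langle X_0,U\rangle-\frac12\|X_0\|^2$, with $U=\mathscr P_\tau(\Lambda)-A$ and $X_0$ as in (1.1), gives

$$\varphi(\Lambda)\geqslant\langle S+X_0,\Lambda\rangle-c\geqslant\varepsilon\operatorname{tr}\Lambda-c\geqslant\varepsilon\|\Lambda\|-c,$$

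where $c=\langle X_0,A\rangle+\frac12\|X_0\|^2$. Hence $\varphi$ attains its minimum at some $B\geqslant0$.

Let $R=\mathscr P_\tau(B)-A\in\Omega(\tau)$. The gradient of $\varphi$ at $B$ is $S+R$. The matrices $B+tzz^T$ and $B-tB$ are nonnegative definite for $z\in\mathbb R^n$ and $0\leqslant t\leqslant1$. Differentiating $\varphi$ along them at $t=0$, we get

$$z^T(S+R)z\geqslant0\quad\text{for all }z,\qquad\langle S+R,B\rangle\leqslant0.$$

The first inequality says that $R$ is feasible. Since $\langle R,B\rangle=\langle R,A+R\rangle$, the second says that

$$\langle S,B\rangle+\langle A,R\rangle+\|R\|^2\leqslant0. \tag{2.4}$$

By (1.2) and (2.2), all three terms are nonnegative. Therefore $SB=0$ and $R=0$, which is (2.1).

Conversely, let $B\geqslant0$ satisfy (2.1). By convexity, for every $X\in\Omega(\tau)$,

$$f(X)-f(X^*)\geqslant\langle\nabla f(X^*),X-X^*\rangle=\langle B,X-X^*\rangle=\langle B,S+X\rangle. \tag{2.5}$$

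The right side is nonnegative when $X$ is feasible. ■

REMARK 2.1. The only existence theorem used is that a continuous function attains its minimum on a compact set. The proof of necessity does not use the convexity of $f$, and it applies to a local solution. The whole proof remains valid if $\Omega(\tau)$ is replaced by any linear space of symmetric matrices.

REMARK 2.2. The Slater condition serves only to give $\varphi$ a minimizer. With or without it, the multipliers at a solution are exactly the minimizers of $\varphi$. Indeed, we have shown that a minimizer is a multiplier, and a multiplier is a zero of the nonnegative function $\varphi$.

## 3. DUALITY

Define

$$L(X,\Lambda)=f(X)-\langle\Lambda,S+X\rangle,\qquad h(\Lambda)=\inf_{X\in\Omega(\tau)}L(X,\Lambda).$$

The Lagrangian dual of (P) is

$$\text{(D)}\qquad\text{maximize}\ h(\Lambda)\qquad\text{subject to}\quad\Lambda\geqslant0.$$

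For feasible $X$ and $\Lambda\geqslant0$, (1.2) gives the weak duality inequality

$$h(\Lambda)\leqslant L(X,\Lambda)\leqslant f(X). \tag{3.1}$$

The next two results are Theorems 3.1 and 3.2 of [12]. As there, they follow from the optimality conditions by a standard computation.

THEOREM 3.1. *Assume the Slater condition, and let $f$ be a convex function that is differentiable at a solution $X^*$ of Problem* (P). *Then the optimal values of* (P) *and* (D) *coincide, and every $B\geqslant0$ satisfying* (2.1) *solves* (D).

*Proof.* Such a matrix $B$ exists by Theorem 2.1. For any such $B$, the inequality (2.5) states that $L(X,B)\geqslant f(X^*)$ throughout $\Omega(\tau)$. Together with (3.1), this gives $h(B)\geqslant f(X^*)\geqslant h(\Lambda)$ for all $\Lambda\geqslant0$. ■

Now let $A$ be any symmetric matrix, and let $\sigma$ be the set of positions outside $\tau$. We turn to the pair of linear problems

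$$\text{(LP)}\qquad\underset{X\in\Omega(\tau)}{\text{minimize}}\ \operatorname{tr}AX\qquad\text{subject to}\quad S+X\geqslant0,$$

$$\text{(LD)}\qquad\underset{Y\in\Omega(\sigma)}{\text{maximize}}\ -\operatorname{tr}S(A+Y)\qquad\text{subject to}\quad A+Y\geqslant0.$$

THEOREM 3.2. *Assume that Problem* (LP) *satisfies the Slater condition and has a solution $X^*$. Then the optimal values of* (LP) *and* (LD) *coincide. There is a matrix $B\geqslant0$ with $(S+X^*)B=0$ and $\mathscr P_\tau(B)=\mathscr P_\tau(A)$, and for every such matrix, $Y^*=B-A$ solves* (LD).

*Proof.* For $f(X)=\operatorname{tr}AX$ we have $\nabla f=\mathscr P_\tau(A)$ and

$$L(X,\Lambda)=\langle A-\Lambda,X\rangle-\operatorname{tr}S\Lambda.$$

The infimum over $X\in\Omega(\tau)$ is finite exactly when $\Lambda-A\in\Omega(\sigma)$, and it then equals $-\operatorname{tr}S\Lambda$. The substitution $\Lambda=A+Y$ thus turns (D) into (LD), and Theorems 2.1 and 3.1 apply. ■

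## 4. NONDIFFERENTIABLE OBJECTIVES AND UNATTAINED VALUES

Routine smoothing reduces the case of an arbitrary real-valued convex function to Theorem 3.1. Nothing in the preceding sections depends on this step.

THEOREM 4.1. *Assume the Slater condition, let $f:\Omega(\tau)\to\mathbb R$ be convex, and let the optimal value $v$ of Problem* (P) *be finite. Then* (D) *has a solution $B$, and $h(B)=v$. If moreover $X^*$ solves* (P), *then $(S+X^*)B=0$ and $\mathscr P_\tau(B)$ is a subgradient of $f$ at $X^*$.*

*Proof.* Choose a smooth, even probability density $\rho$ with compact support on $\Omega(\tau)$, and put

$$f_k(X)=\int f(X+U/k)\,\rho(U)\,dU+\frac{\|X\|^2}{k},\qquad k=1,2,\ldots.$$

A real-valued convex function is continuous, so the $f_k$ are smooth and convex and converge pointwise to $f$. Averaging over $U$ and $-U$ shows that the integral is at least $f(X)$. Hence $f_k(X)\geqslant v+\|X\|^2/k$ on the closed feasible region, and $f_k$ attains there a minimum that is at least $v$. By Theorem 3.1 there are matrices $B_k\geqslant0$ with

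$$f_k(X)-\langle B_k,S+X\rangle\geqslant v\quad\text{for all }X\in\Omega(\tau). \tag{4.1}$$

Taking $X=X_0$ gives $\varepsilon\operatorname{tr}B_k\leqslant f_k(X_0)-v$. The sequence $B_k$ is therefore bounded, and a subsequence converges to some $B\geqslant0$. In the limit, (4.1) becomes $L(X,B)\geqslant v$ for all $X$. By (3.1), $B$ solves (D) and $h(B)=v$.

If $X^*$ solves (P), then $L(X^*,B)\geqslant f(X^*)$, and (1.2) gives $(S+X^*)B=0$. The inequality $L(X,B)\geqslant v$ now reads

$$f(X)\geqslant f(X^*)+\langle\mathscr P_\tau(B),X-X^*\rangle,$$

which is the subgradient inequality. ■
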